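# Internal and String Stability of an Observer-based MPF Platoon Controller under Arbitrary Packet Loss and Bounded Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the observer-based controller of Jiang, Abolfazli and Charalambous for a homogeneous linear platoon with constant time headway and the multiple-predecessor-following (MPF) topology. Their string stability condition is stated for perfect links and an unforced leader, and we show by example that it is not sufficient. We replace it with a frequency condition that also covers bounded delays and arbitrary loss patterns, where a lost message is read as zero. Suppose that the followers start in formation and have exact on-board measurements. For every leader with bounded speed, acceleration and input, the condition bounds the peak speed deviations independently of the platoon length, and bounds the peak spacing error of vehicle $i$ by a constant times $i^{-\gamma}$, with $\gamma>0$. Apart from a boundary case, the condition is also necessary: when it fails, admissible links produce exponential error growth. Closed-form gains satisfy it for every positive time headway and every number of predecessors. The coupling gain may be arbitrary for constant delays, and is taken small for time-varying delays.

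## I. Introduction

A platoon controller must do two things. Each vehicle must settle at its desired gap, which is internal stability. Errors caused by the leader must also stay bounded however long the platoon is, which is string stability. Since collisions depend on the largest spacing error, bounds in the peak norm are of particular interest.

With a perfect link to the predecessor, cooperative controllers can be string stable at any positive time headway [2]. For static controllers under the MPF topology, the headway bounds of [3], [4] decrease with the number of predecessors. Constant communication delays are included in [5], [6], and the resulting bounds increase with the delay. For example, the design in [6] requires $h>4(\tau_0+rk_a\ell)/((r+1)(1+rk_a))$, where $\ell$ is the delay, $r$ the number of predecessors, $k_a<1/r$ the acceleration gain, and $\tau_0$ a bound on an uncertain lag.

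Unreliable links are often given a probabilistic model. Random losses are studied in [7], which also gives a length-independent peak bound for time-invariant error recursions with square-integrable leader acceleration. Expected $L_2$ string stability under random delays is treated in [8]. Peak bounds are also known when all vehicles share a reference speed [9], and for predecessor-following controllers that use on-board sensing or a perfect link [10], [11]. These works do not give a peak bound for an MPF platoon whose links fail in an arbitrary pattern.

Our starting point is the observer-based MPF controller of Jiang, Abolfazli and Charalambous [1]. Their Theorem 1 asserts string stability when one transfer function has $\mathcal H_\infty$ norm at most one. Its proof neglects further coupling terms because they vanish at zero frequency. The gains and a minimum headway are then found by numerical search. General leader motion, delays and packet losses are left open.

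We keep that controller and make the following contributions.

- Theorem 1 gives a string stability condition for any leader with bounded speed, acceleration and input, and for link classes that include arbitrary losses and bounded delays. No loss probability, dwell time or bound on outage length is assumed. When the followers start in formation, the peak spacing errors obey a bound that decays along the platoon.
- The condition is necessary apart from a boundary case. In particular, it corrects [1, Theorem 1], to which Sec. VI gives a counterexample.
- Theorem 2 gives closed-form gains for every headway $h>0$. For arbitrary losses and constant delays, the gains do not depend on the delays.

To our knowledge, this is the first peak string stability criterion under arbitrary packet loss that is sharp up to its boundary.

Root conditions for look-ahead platoons go back to [12], and peak bounds for constant-coefficient recursions are classical [13]. Our link model is an integral quadratic constraint in the spirit of [14], which by itself yields only energy bounds. To obtain peak bounds, we show that rescaled platoons converge to a scalar diffusion equation with a measurable coefficient, and apply De Giorgi–Nash–Moser theory [15]–[17]. The compactness and scaling arguments follow [18], [19]. The identification of the limit uses the idea of compensated compactness [20].

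Secs. II and III fix the notation and the problem. Sec. IV treats internal stability, Sec. V string stability, and Sec. VI examples. Sec. VII concludes, and the proofs are in the appendices.

## II. Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the usual signal norms. The uniformly local norm is given by $\|f\|_{\rm ul}^2=\sup_t\int_t^{t+1}|f|^2$. The time derivative is $\partial$, and the shift along the platoon is $(Sf)_i=f_{i-1}$. The unitary Fourier transform in time is $\mathcal F$.

The constant $C$ may change from line to line. It may depend on the model, controller and link parameters, but not on the platoon length, the vehicle index or the trajectory.

## III. Problem formulation

### A. Longitudinal dynamics

The leader $0$ and the followers $1,\dots,N$ have position $p_i$, speed $v_i$ and acceleration $a_i$. With $x_i=[p_i,v_i,a_i]^T$ and $\tau>0$,

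$$
\dot x_i=Ax_i+Bu_i,\qquad A=\begin{bmatrix}0&1&0\\0&0&1\\0&0&-1/\tau\end{bmatrix},\quad B=\begin{bmatrix}0\\0\\1/\tau\end{bmatrix}. \tag{1}
$$

The leader input $u_0$ is locally square integrable. The leader model of [1] is the case $u_0=0$.

### B. Inter-vehicle distance

For a headway $h>0$ and a standstill gap $D$, the spacing error and the tracking error are

$$
\bar e_i=p_i-p_{i-1}+hv_i+D,\qquad \bar x_i=[\bar e_i,\ v_i-v_{i-1},\ a_i-a_{i-1}]^T .
$$

### C. Communication structure

Vehicle $i$ broadcasts one scalar signal $w_i$, defined in Sec. IV.

**Assumption 1.** Follower $i$ measures $v_i$, $a_i$, $p_i-p_{i-1}$ and $v_i-v_{i-1}$ exactly. For a fixed $r\ge1$ and $l=1,\dots,r_i$, where $r_i=\min\{i,r\}$, it receives a version $y_{il}$ of $w_{i-l}$.

**Assumption 2.** There are $c\in[0,1]$ and $\rho_0,\rho_1\ge0$, not all three zero, and a memory $\theta\ge0$, such that every link satisfies

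$$
\int_{t_1}^{t_2}(y_{il}-cw_{i-l})^2\,dt\le\int_{\max\{t_1-\theta,0\}}^{t_2}\big(\rho_0^2w_{i-l}^2+\rho_1^2\dot w_{i-l}^2\big)\,dt \tag{2}
$$

for all $0\le t_1\le t_2$. We call $(c,\rho_0,\rho_1)$ the link class.

The table gives four examples. The delivery factor $\phi_{il}(t)\in[0,1]$ is any measurable function. All delays lie in $[0,\theta]$. Time-varying delays are measurable and at most $t$, and signals are zero at negative times.

| Links | $y_{il}(t)$ | $(c,\rho_0,\rho_1)$ |
|---|---|---|
| L1: perfect | $w_{i-l}(t)$ | $(1,0,0)$ |
| L2: arbitrary loss, constant delays | $\phi_{il}(t)\,w_{i-l}(t-\theta_{il})$ | $(0,1,0)$ |
| L3: varying delays, sample and hold | $w_{i-l}(t-\theta_{il}(t))$ | $(1,0,\theta)$ |
| L4: arbitrary loss, varying delays | $\phi_{il}(t)\,w_{i-l}(t-\theta_{il}(t))$ | $(0,\sqrt2,\sqrt2\,\theta)$ |

The last two rows follow by integrating $|w(t)-w(t-\theta_{il}(t))|^2\le\theta\int_{\max\{t-\theta,0\}}^t\dot w^2$.

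### D. Control objectives

Let $\hat x_i$ be the observer state of follower $i$. The followers *start in formation* at speed $v^*$ if $v_i(0)=v^*$, $a_i(0)=0$, $\bar e_i(0)=0$ and $\hat x_i(0)=0$ for all $i\ge1$. The leader's initial speed and acceleration are free. Put

$$
U=\|v_0-v^*\|_\infty+\|a_0\|_\infty+\|u_0\|_\infty ,
$$

and let $U_2$ be the same sum of $L_2$ norms. The following objectives must hold for all links satisfying (2).

- $\mathrm O_1$ (internal stability): if $u_0(t)\to0$, then $\bar x_i(t)\to0$ and $\hat x_i(t)\to0$ from every initial state.
- $\mathrm O_2$ (string stability): if the followers start in formation, then $\|v_i-v^*\|_\infty+\|\bar e_i\|_\infty\le CU$ for all $i$ and $N$.

## IV. Distributed observer-based controller

Let $\hat x_i=[\hat p_i,\hat v_i,\hat a_i]^T$, $K=[k_1,k_2,k_3]$, $\alpha>0$ and $\beta=\alpha/\tau$. Set $w_0=a_0$ and, for $i\ge1$,

$$
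\eta_{i1}=p_i-p_{i-1}+hv_{i-1}+D-\hat p_i,\qquad \eta_{i2}=v_i-v_{i-1}-\hat v_i,\qquad w_i=a_i-\hat a_i .
$$

The controller is

$$
\begin{aligned}
u_i&=-K\hat x_i,\qquad \dot{\hat x}_i=A\hat x_i+B(u_i+\iota_i),\\
\iota_i&=k_1\eta_{i1}+k_2\eta_{i2}+k_3(w_i-a_{i-1})+\beta\sum_{l=1}^{r_i}(w_i-y_{il}).
\end{aligned} \tag{3}
$$

With perfect links, this is the controller of [1, Theorem 1], the sum being taken over the predecessors that exist.

**Remark 1.** The term $k_3a_{i-1}$ needs no communication. As for reduced-order observers, store $\hat a_i-k_3(v_i-v_{i-1})/\tau$ in place of $\hat a_i$. Its derivative does not contain $a_{i-1}$. Hence (3) can be implemented under Assumption 1, and (2) covers all of its radio traffic.

We use the polynomials

$$
T_3=\tau s^3+s^2,\qquad T_4=k_3s^2+k_2s+k_1,\qquad F=T_4-k_1hs,
$$

$$
\chi=T_3+T_4,\qquad \chi_m=\chi+m\beta s^2 .
$$

The characteristic polynomial of $A-BK$ is $\chi/\tau$. It is Hurwitz exactly when

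$$
k_1>0,\qquad k_2>0,\qquad (1+k_3)k_2>\tau k_1 . \tag{4}
$$

**Lemma 1.** Under Assumptions 1 and 2, objective $\mathrm O_1$ holds if and only if (4) holds.

*Proof.* See Appendix A, which extends the induction of [1, Lemma 1].

## V. String stability

### A. Conditions for string stability

Define

$$
P(s,z)=\chi\chi_r-T_4F\,z-c\beta s^2\chi\sum_{l=1}^r z^l,\qquad
b(\omega)=r\beta\,|\chi(j\omega)|\sqrt{\rho_0^2+\rho_1^2\omega^2}.
$$

No vehicle is affected by those behind it. We may therefore regard each platoon as the front of an infinite one, by appending vehicles with $y_{il}=cw_{i-l}$.

**Theorem 1.** Consider (1) and (3) under Assumptions 1 and 2 and condition (4). Let the followers start in formation.

**(a)** Suppose that there is $\epsilon>0$ with

$$
|P(j\omega,z)|\ge\omega^2\big(b(\omega)+\epsilon(1+\omega^2)^2\big)\qquad\text{for all }\omega\in\mathbb R,\ |z|\le1. \tag{5}
$$

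Then there are $\gamma>0$ and $C$ such that, for all $N$, all $1\le i\le N$, all leaders and all admissible links,

$$
\|v_i-v^*\|_\infty\le CU, \tag{6}
$$

$$
\|\bar e_i\|_\infty+\|v_i-v_{i-1}\|_\infty+\|a_i\|_\infty+\|u_i\|_\infty\le C\,i^{-\gamma}\,U, \tag{7}
$$

$$
\sum_{i=1}^N\|\bar e_i\|_2^2\le CU_2^2 . \tag{8}
$$

For a fixed link class, $C$ may depend on the memory $\theta$, but $\gamma$ does not.

**(b)** Suppose that at some $\omega\in\mathbb R$ and $|z|<1$, either $P(j\omega,z)=0$ or $|P(j\omega,z)|<\omega^2b(\omega)$. Then there are time-invariant links of the given class, with some finite memory, and a leader with sinusoidal speed, such that

$$
\limsup_{i\to\infty}\|\bar e_i\|_\infty^{1/i}>1 .
$$

*Proof.* See Appendices B and C.

The only case left undecided is the boundary case in which $P(j\omega,\cdot)$ never vanishes in the open unit disc and (5) holds for $\epsilon=0$ but for no $\epsilon>0$.

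**Remark 2.** For the class of L2, condition (5) is the scalar test

$$
|\chi|\big(|\chi_r|-r\beta\omega^2\big)-|T_4F|\ge\epsilon\,\omega^2(1+\omega^2)^2\quad\text{at }s=j\omega .
$$

It contains neither the delays nor any property of the losses.

**Remark 3.** By (6) and (7), every gap satisfies $p_{i-1}-p_i\ge D+hv^*-(1+h)CU$. Thus maneuvers below a fixed size are collision-free for all platoon lengths and all admissible links.

**Remark 4.** The pairwise inequality $\|\bar e_i\|_\infty\le\|\bar e_{i-1}\|_\infty$ sought in [1] cannot hold for all L2 links, whatever stabilizing gains are used. Take constant factors $\phi_{il}=\phi_i$. By (3) and (10) below, the static gain from $a_0$ to $\bar e_i$ is

$$
\big(hk_2-k_1h^2-2-r_i\beta(1-\phi_i)\big)/k_1 .
$$

For $i>r$, choose $\phi_{i-1}$ and $\phi_i$ so that its modulus is larger at $i$ than at $i-1$. A sufficiently slow input $a_0=\sin\omega t$, with $v_0(0)=v^*$, then violates the inequality. This is why $\mathrm O_2$ asks for a uniform bound.

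### B. Parameters for string stability

**Theorem 2.** Let $h,\tau,\alpha>0$ and $r\ge1$. Put $\Lambda=r\alpha/\tau$ and

$$
k_1=\frac{8(1+\Lambda)}{h^2},\qquad k_2=\frac{8(1+\Lambda)}{h},\qquad k_3=\tau k_2+\frac54\Lambda^2 . \tag{9}
$$

Then (4) holds. If $c+\rho_0\le1$ and $\rho_1=0$, as for L1 and L2, then (5) holds for every $\alpha>0$. For any other link class, including L3 and L4, it holds for all sufficiently small $\alpha>0$.

*Proof.* See Appendix D.

The infimum of string stable headways for (3) is therefore zero in every link class. The gains (9) grow as $h$ decreases.

## VI. Examples

### A. The $\mathcal H_\infty$ condition of [1] is not sufficient

In our notation, [1, Theorem 1] requires (4) and $\sup_\omega|H(j\omega)|\le1$, where

$$
H=\frac{T_4(F+\beta s^2)}{\chi\chi_r}.
$$

Take perfect links, $\tau=h=0.5$, $r=2$, $\alpha=2$ and $K=[1600,\,800,\,50]$. Condition (4) holds. With $s=j\omega$ and $y=(\omega/40)^2$,

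$$
\begin{aligned}
\frac{|\chi\chi_2|^2-|T_4(F+\beta s^2)|^2}{1600^4}
={}&388y+115502y^2+160000y^6\\
&+y^3\big(702820-2229519y+1792800y^2\big).
\end{aligned}
$$

The last quadratic is positive, because $2229519^2<5\cdot10^{12}<4\cdot702820\cdot1792800$. So the condition of [1] holds. However,

$$
P(40j,z)=1600^2\big(2900-(2601-980j)z-200z^2\big).
$$

The reciprocals of its zeros have product $-2/29$ and sum $(2601-980j)/2900$. If both had modulus at most one, their sum would lie in the ellipse with real semi-axis $27/29$ and imaginary semi-axis $31/29$. But $(2601/2700)^2+(980/3100)^2>1.02$.

Hence one zero lies in the open unit disc. By Theorem 1(b), a sinusoidal leader speed produces exponentially growing spacing errors along a subsequence of vehicles.

### B. A short headway with unreliable links

For $\tau=0.5$ s, $r=3$ and perfect links, the search in [1] returns $h=0.112$ s within its family of gains. For the same vehicles, take $h=0.1$ s and $\alpha=1/6$. Then (9) gives $K=[1600,\,160,\,81.25]$. This one controller satisfies (6)–(8) for every loss pattern and every bounded family of constant delays.

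## VII. Conclusions and Future Directions

### A. Conclusions

For the controller of [1] and followers that start in formation, condition (5) decides string stability over each link class, apart from a boundary case. When it holds, the peak spacing errors obey a decaying bound along the platoon. It can be met at every positive headway.

### B. Future Directions

- The constant $C$ comes from a compactness argument and is not explicit. Numerical safety margins would need a quantitative proof.
- Uncertain or unequal lags, sensor noise, saturation, and length-independent bounds for initial formation errors are not covered.
- In (3), a lost message sets $y_{il}$ to zero. Removing the whole term $w_i-y_{il}$ is a different protocol and needs a separate analysis.

## Appendix A. Proof of Lemma 1

Equations (1) and (3) give

$$
\dot\eta_{i1}=\eta_{i2}+ha_{i-1},\quad \dot\eta_{i2}=w_i-a_{i-1},\quad \tau\dot w_i=-w_i-\iota_i,\quad \dot{\hat x}_i=(A-BK)\hat x_i+B\iota_i . \tag{10}
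$$

This system has inputs $a_{i-1}$ and $\sum_ly_{il}$, and characteristic polynomial $\chi_{r_i}\chi/\tau^2$. By Routh's test, (4) makes both factors Hurwitz. Moreover,

$$
a_i=w_i+\hat a_i,\qquad v_i-v_{i-1}=\eta_{i2}+\hat v_i,\qquad \bar e_i=\eta_{i1}+\hat p_i+h(v_i-v_{i-1}). \tag{11}
$$

Suppose that $a_m$, $w_m$ and $\dot w_m$ tend to zero in $L_2(t,t+1)$ as $t\to\infty$, for all $m<i$. This holds for the leader when $u_0\to0$. By (2), the inputs of (10) have the same property. Hence its state tends to zero, and $\dot w_i\to0$ in $L_2(t,t+1)$. Induction and (11) prove $\mathrm O_1$.

Conversely, take $a_0=0$, $y_{11}=0$ and $\eta_{11}(0)=\eta_{12}(0)=w_1(0)=0$. Then $\dot{\hat x}_1=(A-BK)\hat x_1$ with arbitrary $\hat x_1(0)$, so $\mathrm O_1$ requires (4). ∎

We record one more consequence. For a start in formation and $i\ge2$, system (10) has zero initial state, so

$$
\|(\eta_{i1},\eta_{i2},w_i,\hat x_i)\|_\infty+\|\dot w_i\|_{\rm ul}\le C\|a_{i-1}\|_{\rm ul}+C\sum_{l=1}^{r_i}\|(w_{i-l},\dot w_{i-l})\|_{\rm ul}. \tag{12}
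$$

For $i=1$, add $C|v_0(0)-v^*|$ on the right. By induction, the left side and $\|v_i-v^*\|_\infty$ are at most $C_iU$, where $C_i$ may depend on $i$. The same statements hold with $L_2$ norms throughout and $U_2$ in place of $U$.

## Appendix B. Proof of Theorem 1(a)

We reduce the platoon to a scalar recursion, prove a local energy estimate, and then show that oscillations decay from large scales to small ones. Assume $U<\infty$ until the proof of (8).

### 1) An exact recursion

Extend $\delta_i=v_i-v^*$, $a_i$, $y_{il}$ and the state of (10) by zero to $t<0$. For $i\ge1$, let $q_i$ solve $\chi(\partial)q_i=\delta_i-\hat v_i$ and vanish for $t<0$. Then $q_i\in H^5_{\rm loc}(\mathbb R)$.

Differentiating $\tau\dot a_i+a_i=-T_4(\partial)\hat p_i$ gives $\chi\delta_i=T_4(\delta_i-\hat v_i)=\chi T_4q_i$. Therefore

$$
\delta_i=T_4(\partial)q_i,\qquad a_i=\partial T_4(\partial)q_i,\qquad w_i=\partial\chi(\partial)q_i . \tag{13}
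$$

For $i\ge2$ we have $\eta_{i2}=\chi q_i-\delta_{i-1}$. Differentiating the third equation of (10) then gives, as distributions on $\mathbb R$,

$$
(\chi\chi_{r_i})(\partial)\,q_i=F(\partial)\delta_{i-1}+\beta\,\partial\sum_{l=1}^{r_i}y_{il}. \tag{14}
$$

For $i=1$, this holds on $t>0$.

Write $\nabla q_i=(\dot q_i,\dots,q_i^{(5)})$. Since $\chi$ is Hurwitz and $\chi\ddot q_i=\dot w_i$, Appendix A gives $\|(q_i,\nabla q_i)\|_{\rm ul}\le C_iU$.

For a constant $\bar q$, put $\tilde q_i=q_i-\bar q$ for $i\ge1$ and $\tilde q_i=0$ for $i\le0$. Define

$$
d_i=\beta\sum_{l=1}^r(y_{il}-cw_{i-l})\quad(i>r),\qquad d_i=\tau^2q_i^{(5)}\quad(1\le i\le r).
$$

The only sixth-order term of $P$ is $\tau^2s^6$, and $P(0,1)=0$. Hence (14) becomes

$$
P(\partial,S)\tilde q=\dot d+f . \tag{15}
$$

Here $f_i=0$ for $i>r$, and $\|(\tilde q_i,d_i,f_i)\|_{\rm ul}\le C(U+|\bar q|)$ for $i\le r$. We also put

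$$
\Gamma_i=|\nabla q_i|+|d_i|+|\tilde q_i-\tilde q_{i-1}|\quad(i\ge1),\qquad \Gamma_i=0\quad(i\le0).
$$

Let $W(s)=r\beta s\chi(s)[\rho_0,\ \rho_1s]^T$, so that $|W(j\omega)|=|\omega|b(\omega)$. Let $\psi_i\ge0$ be continuous and unimodal in $t$. Apply (2) on each interval $\{\psi_i^2>a\}$, integrate over $a>0$, and use the Cauchy–Schwarz inequality in $l$. This gives

$$
\int\psi_i^2d_i^2\,dt\le\frac1r\sum_{l=1}^r\int\Big(\max_{[t,t+\theta]}\psi_i^2\Big)\,|W(\partial)q_{i-l}|^2\,dt\qquad(i>r). \tag{16}
$$

### 2) The symbol

Put $G(\omega)=b(\omega)+\epsilon(1+\omega^2)^2$. Then $G$ is comparable to $(1+\omega^2)^2$, and $\kappa:=\sup b/G<1$.

**Lemma 2.** For all real $\omega$ and $|z|\le1$,

$$
|P(j\omega,z)|\ge C^{-1}G(\omega)\big(\omega^2+|1-ze^{-j\omega h}|\big). \tag{17}
$$

There is also a real $\sigma\ge b(0)+\epsilon$ such that, near $s=\vartheta=0$,

$$
P(s,e^{hs+\vartheta})=-\sigma s^2-k_1^2\vartheta+O(|s|^3+|s\vartheta|+|\vartheta|^2). \tag{18}
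$$

*Proof.* Uniformly for bounded $z$,

$$
P(s,z)=k_1^2(1-z)+s\big(2k_1k_2(1-z)+k_1^2hz\big)+O(s^2). \tag{19}
$$

Equivalently, $P=\chi^2(1-ze^{-hs})+O(s^2)$. For $|\omega|\le1$ this gives $|1-ze^{-j\omega h}|\le C(|P|+\omega^2)$, and (17) follows from (5). For $|\omega|\ge1$, use (5) and $|1-ze^{-j\omega h}|\le2\omega^2$.

Expansion (18), with some real $\sigma$, follows from (19). Taking $s=j\omega$ and $\vartheta=0$ in (5) gives $|\sigma|\ge b(0)+\epsilon$. If $\sigma<0$, the choice $\vartheta=\sigma\omega^2/k_1^2$ gives $|z|<1$ and $P=O(|\omega|^3)$, contrary to (5). ∎

### 3) A local energy estimate

Fix a center $(n,t_0)$ with $n\ge1$, and a large scale $R=1/\mu$. For a smooth function $\Psi(\xi,x)$, set

$$
\psi_i(t)=\Psi\big(\mu^2(i-n),\ \mu(t-t_0-(i-n)h)\big),\qquad \zeta=\psi\tilde q .
$$

Let $\psi_i^*(t)$ be the largest modulus of the derivatives of $\Psi$ of orders $1$ to $6$, within distance one of this argument. We claim that

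$$
P(\partial,S)\zeta=\partial(\psi d)+\psi f+g,\qquad |g_i|\le C\psi_i^*\sum_{l=0}^r\big(\mu\Gamma_{i-l}+\mu^2|\tilde q_{i-l}|\big). \tag{20}
$$

By (15), $g=P(\psi\tilde q)-\psi P\tilde q-\dot\psi d$. Expand by Leibniz' rule. The sixth derivatives of $q$ cancel. Every other term with a derivative of $q$ has a coefficient $O(\mu\psi^*)$. Terms with two or more derivatives on $\psi$ have coefficients $O(\mu^2\psi^*)$. By (19), the remaining terms of the commutator are

$$
k_1^2(\psi_i-\psi_{i-1}+h\dot\psi_{i-1})\tilde q_{i-1}+2k_1k_2(\dot\psi_i\tilde q_i-\dot\psi_{i-1}\tilde q_{i-1}).
$$

Both $\psi_i-\psi_{i-1}+h\dot\psi_{i-1}$ and $\dot\psi_i-\dot\psi_{i-1}$ are $O(\mu^2\psi_i^*)$. This proves (20).

**Lemma 3.** Let $\Psi=e^\xi/\cosh x$ and $0\le\lambda\le1$. Put

$$
\|\varphi\|^2=\sum_{1\le i\le n+R^2}e^{-2\lambda i}\int_{\mathbb R}|\varphi_i|^2,\qquad \Xi=R^{1/2}e^{-n/R^2}(U+|\bar q|).
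$$

There are $R_*\ge1$ and $C_*$, independent of $n,t_0,\lambda,\bar q$, such that for $R\ge R_*$,

$$
\|\psi\Gamma\|^2+\lambda\|\zeta\|^2\le C_*\big(\mu^2\|\zeta\|^2+\Xi^2\big). \tag{21}
$$

*Proof.* All norms below are finite, since there are finitely many indices and $\psi$ decays exponentially in $t$. The weight satisfies $\psi^*\le C\psi$, $\psi_i\le e^{C\mu}\psi_{i-l}$ for $0\le l\le r$, and $\psi_i(t)\le e^{\mu|t-t'|}\psi_i(t')$. The indices $i\le r$ contribute at most $C\Xi$ to $\|\psi\Gamma\|$ and $\|\psi f\|$.

Let $\Omega(\omega)=\max\{\omega^2,\epsilon_1\lambda\}$, where $\epsilon_1>0$ is a small fixed constant. For $\omega\ne0$, (5) and (17) give two bounds on the circle $|z|=e^{-\lambda}$. First, $|P|\ge\Omega G$. Second, the mean of $|P|^{-2}$ is at most

$$
CG^{-2}\int_{-\pi}^{\pi}(\omega^2+\lambda+|\vartheta|)^{-2}\,d\vartheta\le \frac{C}{\Omega G^2}.
$$

The function $1/P(j\omega,\cdot)$ is analytic on the closed unit disc, and its Taylor coefficients form the lower triangular matrix $P(j\omega,S)^{-1}$. By Parseval's identity, this matrix has norm at most $1/(\Omega G)$ in the weighted norm over $i$. On vectors supported in $i\le r$, its norm is at most $C/(\sqrt\Omega\,G)$. Thus (20) gives, in that weighted norm,

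$$
\Omega G\,|\mathcal F\zeta|\le|\omega|\,|\mathcal F(\psi d)|+|\mathcal Fg|+C\sqrt\Omega\,|\mathcal F(\psi f)|. \tag{22}
$$

Set $Z=\|\sqrt\Omega\,G\,\mathcal F\zeta\|$ and $J=\mu\|\zeta\|+\Xi$. Then $\|\nabla\zeta\|\le CZ$ and $\|W(\partial)\zeta\|\le\kappa Z$. Leibniz' rule gives

$$
\|\nabla\zeta-\psi\nabla q\|\le C\mu(\|\psi\nabla q\|+\|\zeta\|).
$$

For small $\mu$, it follows that $\|\psi\nabla q\|\le C(Z+J)$. By (16),

$$
\|\psi d\|\le e^{C\mu}\|\psi W(\partial)q\|+C\Xi\le(\kappa+C\mu)Z+CJ .
$$

Next let $i>r$. By (13), $k_1(q_i-q_{i-1})$ differs from $\eta_{i2}$ by a linear combination of the entries of $\nabla q_i$ and $\nabla q_{i-1}$. By (10), $\eta_{i2}$ is a sum of convolutions of exponentially decaying kernels with $a_{i-1}$ and $d_i+c\beta\sum_lw_{i-l}$. For small $\mu$, Young's inequality applies with the weight $\psi_i$. We obtain $\|\psi\Gamma\|\le C(Z+J)$, and hence $\|g\|\le C\mu(Z+J)$.

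Multiply (22) by $G|\mathcal F\zeta|$ and integrate over $\omega$. Since $\|G\mathcal F\zeta\|\le C(\|\zeta\|+Z)$,

$$
Z^2\le Z\|\psi d\|+C\|g\|(\|\zeta\|+Z)+CZ\,\Xi\le(\kappa+C\mu)Z^2+CZJ+CJ^2 .
$$

As $\kappa<1$, we get $Z\le CJ$ for small $\mu$. Finally, $\lambda\|\zeta\|^2\le CZ^2$. ∎

Enlarge $R_*$ so that $R_*^2\ge2C_*$. For $R\ge1$, define the cylinder

$$
\mathcal C_R=\{(i,t):\ i\ge1,\ |i-n|\le R^2,\ |t-t_0-(i-n)h|\le R\}.
$$

Integration over $\mathcal C_R$ means summing over $i$ and integrating over $t$. Its measure is comparable to $R^3$. Let $m_R$ be the mean of $q$ on $\mathcal C_R$, and put

$$
E(R)^2=R^{-3}\int_{\mathcal C_R}|q-m_R|^2 .
$$

Then $|m_{2R}-m_R|\le CE(2R)$. Lemma 3 has two consequences.

*A bound at large scales.* If $n\ge R_*^2$ and $R\ge1$, then

$$
E(R)+|m_R|\le C\max\{1,\,n/R^2\}^{3/4}\,U. \tag{23}
$$

For $R\ge\sqrt n$, take $\bar q=0$ and $\lambda=2C_*\mu^2$ in (21). This gives $\|\zeta\|^2\le R^3U^2$, and all weights are bounded below on $\mathcal C_R$. For smaller $R$, use $\mathcal C_R\subset\mathcal C_{\sqrt n}$.

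*A bound on derivatives.* If $R_*\le R\le\sqrt n/2$ and $E(R')\le MR'/R$ for all $R'\ge R$, then

$$
R^{-1}\int_{\mathcal C_R}\Gamma^2\le C\big(M^2+U^2R^2/n\big). \tag{24}
$$

To see this, take $\lambda=0$ and $\bar q=m_R$. Comparing successive means gives $\int_{\mathcal C_{2^kR}}\tilde q^2\le C2^{5k}R^3M^2$ for integers $k\ge0$. For $i\le n+R^2$, we have $\psi\le Ce^{-2^k}$ outside $\mathcal C_{2^kR}$. Hence $\|\zeta\|^2\le CR^3M^2$. By (23),

$$
\Xi^2\le CR\,e^{-2n/R^2}(n/R^2)^{3/2}U^2\le CR^3U^2/n .
$$

Now (21) gives (24).

### 4) Decay of oscillations

We use the following form of the De Giorgi–Nash–Moser theorem [15], [16], [17, Ch. III]. Let $\mathsf a(\xi,x)$ be measurable and lie between two positive constants. Suppose that $\mathsf q,\partial_x\mathsf q\in L^2_{\rm loc}(\mathbb R^2)$ and that $\partial_\xi\mathsf q=\partial_x(\mathsf a\,\partial_x\mathsf q)$ weakly. Put

$$
\mathcal K_L=[-L^2,L^2]\times[-L,L],\qquad \mathsf E(L)^2=\min_{m\in\mathbb R}L^{-3}\iint_{\mathcal K_L}|\mathsf q-m|^2 .
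$$

Then there are $\gamma_0\in(0,1]$ and $C$, depending only on the bounds for $\mathsf a$, such that

$$
\operatorname{osc}_{\mathcal K_1}\mathsf q\le CL^{-\gamma_0}\,\mathsf E(L)\qquad(L\ge2). \tag{25}
$$

Take $\gamma_0$ for the bounds $\epsilon/k_1^2$ and $2\sigma/k_1^2$, and set $\gamma=\gamma_0/4$.

**Lemma 4.** There are $R_0\ge R_*$ and $C$ such that $E(R)\le C(R^2/n)^\gamma U$ for all $R\ge R_0$, $n\ge R_0^2$ and $t_0\in\mathbb R$.

*Proof.* Suppose not. For every large integer $\nu$, there are then a trajectory and a center with $n\ge\nu^2$ such that

$$
\sup_{R\ge\nu}R^{-2\gamma}E(R)>\nu\,n^{-\gamma}U .
$$

The supremum is finite by (23). Choose $R\ge\nu$ at which at least half of it is attained. All the relations above are homogeneous, so we may divide $q,d,f,U$ by $E(R)$. Then

$$
E(R)=1,\qquad E(LR)\le2L^{2\gamma}\quad(L\ge1),\qquad U(R^2/n)^\gamma\le2/\nu . \tag{26}
$$

As $\nu\to\infty$, we have $\mu=1/R\to0$. Comparing (23) with (26) shows that $n/R^2\to\infty$. Consequently $U^2R^2/n\to0$.

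For a family $\varphi=(\varphi_i(t))$, define its rescaling by

$$
\varphi^\mu(\xi,x)=\varphi_i\big(t_0+(i-n)h+x/\mu\big)\quad\text{when }\ i-n\le\xi/\mu^2<i-n+1 .
$$

Let $\|\varphi\|_\mu=\|\varphi^\mu\|_{L^2(\mathbb R^2)}$, so that $\|\varphi\|_\mu^2=\mu^3\sum_i\int|\varphi_i|^2$. Take $\bar q=m_R$. By (26), and by (24) at the radii $LR$, the functions $\tilde q^\mu$ and $\mu^{-1}\Gamma^\mu$ are bounded in $L^2$ on each compact set for large $\nu$.

Fix $\Psi\in C_c^\infty(\mathbb R^2)$. In Steps 1–3, constants may depend on $\Psi$. For large $\nu$, the support of $\psi$ lies far from the first $r$ vehicles. Thus (20) holds on $\mathbb Z\times\mathbb R$ with $\psi f=0$, and

$$
\|\zeta\|_\mu\le C,\qquad \|\dot\zeta\|_\mu+\|\psi d\|_\mu\le C\mu,\qquad \|g\|_\mu\le C\mu^2 . \tag{27}
$$

For $L\ge1$, let $\Pi_L$ be the projection onto the frequencies $|\omega|\le L\mu$. After rescaling, these are the frequencies of modulus at most $L$ in $x$. Write $\Pi_L^\perp=1-\Pi_L$.

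*Step 1: compactness.* By (17), (20), (27) and Plancherel's theorem in $i$ and $t$,

$$
\|\Pi_L(1-Se^{-h\partial})\zeta\|_\mu\le CL\mu^2,\qquad \|\Pi_L^\perp\zeta\|_\mu\le C/L .
$$

After rescaling, $Se^{-h\partial}$ is translation by $\mu^2$ in $\xi$. The function $\zeta^\mu$ is constant in $\xi$ on intervals of that length. Translating it by $\xi_0$ therefore changes it in $L^2$ by at most $CL(|\xi_0|+\mu^2)+C/L$. Also, $\partial_x\zeta^\mu$ is bounded in $L^2$.

The Kolmogorov–Riesz theorem and a diagonal argument give a subsequence along which, in $L^2_{\rm loc}(\mathbb R^2)$,

$$
\tilde q^\mu\to\mathsf q,\qquad \partial_x\tilde q^\mu\rightharpoonup\partial_x\mathsf q,\qquad \mu^{-1}d^\mu\rightharpoonup\mathsf d .
$$

*Step 2: the limit equation.* Testing (15) against $\psi$ gives

$$
\sum_i\int\tilde q\;P(-\partial,S^{-1})\psi=-\sum_i\int d\,\dot\psi .
$$

By (18) and Taylor's formula,

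$$
P(-\partial,S^{-1})\psi=-\mu^2(k_1^2\partial_\xi\Psi+\sigma\partial_x^2\Psi)+O(\mu^3),
$$

with support in a fixed bounded set after rescaling. Multiply the tested equation by $\mu$ and pass to the limit. This gives

$$
k_1^2\,\partial_\xi\mathsf q=\partial_x(\sigma\,\partial_x\mathsf q+\mathsf d). \tag{28}
$$

*Step 3: the link constraint passes to the limit.* We show that

$$
|\mathsf d|\le b(0)\,|\partial_x\mathsf q|\quad\text{almost everywhere.} \tag{29}
$$

Weak convergence alone does not give this, because a link can move energy from high frequencies to low ones. We use (5) again to control that transfer.

Let $\Psi\ge0$ be unimodal in $x$. Put $X=\mu^{-1}(\psi d)^\mu$ and $Y=\mu^{-1}(\psi W(\partial)q)^\mu$. In this step, unmarked norms are those of $L^2(\mathbb R^2)$. Both $X$ and $Y$ are bounded in this norm, and $X\rightharpoonup\Psi\mathsf d$. Since $\max_{[t,t+\theta]}\psi_i^2\le\psi_{i-l}(t)^2+C\mu$ and the rescaled supports are bounded, (16) gives

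$$
\|X\|^2\le\|Y\|^2+o(1). \tag{30}
$$

As $W(0)=0$, Leibniz' rule gives

$$
Y=\mu^{-1}W(\mu\partial_x)\zeta^\mu-W'(0)\,\mathsf q\,\partial_x\Psi+o(1)\quad\text{in }L^2 . \tag{31}
$$

For fixed $L$, the strong convergence $\zeta^\mu\to\Psi\mathsf q$ implies

$$
\Pi_LY\to W'(0)\,\Pi_L(\Psi\,\partial_x\mathsf q)\quad\text{strongly},\qquad |W'(0)|=b(0).
$$

At the other frequencies, (5) gives $|W(j\omega)|\le|P(j\omega,z)|/|\omega|$. By (20), (27) and (31),

$$
\|\Pi_L^\perp Y\|\le\|\Pi_L^\perp X\|+\varepsilon_L+o(1),\qquad \varepsilon_L=C/L+b(0)\,\|\Pi_L^\perp(\mathsf q\,\partial_x\Psi)\| .
$$

Split both sides of (30) into these orthogonal parts and cancel $\|\Pi_L^\perp X\|^2$. We obtain

$$
\|\Pi_LX\|^2\le\|\Pi_LY\|^2+C\varepsilon_L+o(1).
$$

Let $\nu\to\infty$, using weak lower semicontinuity on the left. Then let $L\to\infty$, so that $\varepsilon_L\to0$. The result is $\|\Psi\mathsf d\|\le b(0)\|\Psi\,\partial_x\mathsf q\|$. Such functions $\Psi$ approximate the indicator of any rectangle, so Lebesgue differentiation gives (29).

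*Step 4: contradiction.* Define $k_1^2\mathsf a=\sigma+\mathsf d/\partial_x\mathsf q$ where $\partial_x\mathsf q\ne0$, and $k_1^2\mathsf a=\sigma$ elsewhere. By (29) and Lemma 2, $\epsilon\le k_1^2\mathsf a\le2\sigma$. Equation (28) becomes $\partial_\xi\mathsf q=\partial_x(\mathsf a\,\partial_x\mathsf q)$.

Strong convergence and (26) give $\mathsf E(1)=1$ and $\mathsf E(L)\le2L^{\gamma_0/2}$. Then (25) gives $1\le CL^{-\gamma_0/2}$ for all $L\ge2$, which is impossible. ∎

### 5) Proof of (6)–(8)

Let $n\ge4R_0^2$. Sum $|m_{2R}-m_R|\le CE(2R)$ over the radii $R=2^kR_0<\sqrt n$. Lemma 4 bounds this geometric sum by $CU$, and (23) bounds the last mean by $CU$. Thus $|m_{R_0}|+E(R_0)\le CU$.

Next apply (24) with $R=R_0$ and $M=Cn^{-\gamma}U$, as Lemma 4 allows. Since $t_0$ is arbitrary,

$$
\|q_n\|_{\rm ul}\le CU,\qquad \|\nabla q_n\|_{\rm ul}\le Cn^{-\gamma}U .
$$

After enlarging $C$, these bounds also hold for the finitely many smaller $n$. By (13), $\|\delta_n\|_\infty\le C\|(\delta_n,\dot\delta_n)\|_{\rm ul}\le CU$, which is (6). Substituting (13) into (12), and using (11) and $u_i=-K\hat x_i$, gives (7) for $i>r$. Appendix A covers $i\le r$.

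For (8), let $U_2<\infty$. By Appendix A, each $q_i$ lies in $H^5(\mathbb R)$. Work on $1\le i\le N$ with $\psi=1$, $\lambda=0$ and $\bar q=0$, so that $g=0$. Then (22) gives $Z\le\|d\|+CU_2$, and (16) gives $\|d\|\le\kappa Z+CU_2$. Hence $\sum_i\|\nabla q_i\|_2^2\le CU_2^2$. The $L_2$ form of (12), together with (11) and (13), gives (8). ∎

## Appendix C. Proof of Theorem 1(b)

Since $P(0,z)=k_1^2(1-z)$, the frequency in the hypothesis is nonzero. By conjugation, we may take $\omega>0$. Put $\rho(\omega)=(\rho_0^2+\rho_1^2\omega^2)^{1/2}$. For complex constants $c_1,\dots,c_r$, let

$$
P_*(s,z)=\chi\chi_r-T_4Fz-\beta s^2\chi\sum_{l=1}^rc_lz^l .
$$

*Choice of link gains.* If $P(j\omega,\cdot)$ vanishes in the open unit disc, take $c_l=c$. Otherwise, the minimum modulus principle gives $|P|<\omega^2b$ at a point of the unit circle. A nearby $z_0$ with $0<|z_0|<1$ then satisfies $|P(j\omega,z_0)|<\omega^2b(\omega)|z_0|^r$. Take

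$$
c_l=c-\frac{P(j\omega,z_0)}{r\beta\omega^2\chi(j\omega)z_0^l}.
$$

In both cases, $P_*(j\omega,\cdot)$ has a zero in the open disc. If $\rho(\omega)>0$, then $|c_l-c|<\rho(\omega)$, and a small perturbation makes $c_r\ne0$. If $\rho(\omega)=0$, then $c_l=c\ne0$. By continuity of zeros, these properties persist for nearby $\omega$, with the $c_l$ fixed.

*Realization by admissible links.* If $\rho=0$, take $y_{il}=cw_{i-l}$. Otherwise take

$$
y_{il}(t)=cw_{i-l}(t)+\frac{|c_l-c|}{\rho(\omega)^2}\Big(\rho_0^2\,w_{i-l}(t-\theta_l')+\rho_1^2\,\omega\,\dot w_{i-l}(t-\theta_l'')\Big).
$$

Choose the delays in $[0,2\pi/\omega]$ so that the gain at frequency $\omega$ is $c_l$. The Cauchy–Schwarz inequality gives (2) with $\theta=2\pi/\omega$.

*The leader excites the growing mode.* Let $v_0=v^*+\sin\omega t$. Since (10) is stable, each $q_i$ tends to a sinusoid. By (13) and (14), its complex amplitude is $Q_i(j\omega)$, where the rational function $Q_i(s)$ is computed with the constants $c_l$ as link gains. We have $Q_1(0)=1/k_1$, and $P_*(s,S)Q=0$ for $i>r$. Therefore

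$$
P_*(s,z)\sum_{i\ge1}Q_i(s)z^{i-1}=M(s,z), \tag{32}
$$

where $M$ is a nonzero polynomial in $z$ of degree less than $r$, with coefficients in $\mathbb C(s)$.

In $P_*/(\chi\chi_r)$, the constant coefficient is one. All other coefficients vanish at $s=\infty$, and that of $z^r$ vanishes to exactly first order. Eisenstein's criterion at infinity, applied to the reversed polynomial, shows that $P_*$ is irreducible over $\mathbb C(s)$. So $P_*$ and $M$ are coprime, and they have a common zero in $z$ for only finitely many $s$.

Move $\omega$ slightly to avoid these values, and choose the delays for this frequency. The series in (32) then has a pole in the open unit disc, so $\limsup_i|Q_i(j\omega)|^{1/i}>1$.

The speed amplitudes are $V_i=T_4(j\omega)Q_i(j\omega)$, and $T_4(j\omega)\ne0$ because $k_2>0$. The spacing error amplitudes $E_i$ satisfy $j\omega E_i=(1+j\omega h)V_i-V_{i-1}$. Hence $|V_i|\le|V_{i-1}|+\omega|E_i|$, which forces $\limsup_i|E_i|^{1/i}>1$. Finally, $\|\bar e_i\|_\infty\ge|E_i|$. ∎

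## Appendix D. Proof of Theorem 2

Condition (4) holds because $k_3k_2\ge\tau k_2^2=8(1+\Lambda)\tau k_1$. At $s=j\omega$, we have

$$
|\chi||\chi_r|\ge|\chi|^2-\Lambda\omega^2\operatorname{Re}\chi,\qquad |T_4F|\le\tfrac12(|T_4|^2+|F|^2),
$$

$$
\operatorname{Re}\chi+|\chi|\le2k_1+k_2|\omega|+\tau|\omega|^3 .
$$

Direct expansion gives

$$
|\chi|^2-\tfrac12(|T_4|^2+|F|^2)=\omega^2\Big[k_1\big(hk_2-\tfrac12k_1h^2-2\big)+(1+2k_3-2\tau k_2)\omega^2+\tau^2\omega^4\Big].
$$

Combining these facts with (9), we obtain for $\omega\ne0$

$$
\begin{aligned}
\frac{|\chi\chi_r|-|T_4F|-\Lambda\omega^2|\chi|}{\omega^2}
&\ge\frac{k_2^2}4-\Lambda k_2|\omega|+\Big(1+\frac52\Lambda^2\Big)\omega^2-\Lambda\tau|\omega|^3+\tau^2\omega^4\\
&\ge\frac{k_2^2}8+\omega^2+\frac{\tau^2}2\omega^4 .
\end{aligned}
$$

The last step uses $\Lambda k_2|\omega|\le k_2^2/8+2\Lambda^2\omega^2$ and $\Lambda\tau|\omega|^3\le(\Lambda^2\omega^2+\tau^2\omega^4)/2$. Hence, for $|z|\le1$,

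$$
\frac{|P(j\omega,z)|}{\omega^2}-b(\omega)\ge\frac{k_2^2}8+\omega^2+\frac{\tau^2}2\omega^4-\Lambda|\chi|\big(\max\{c+\rho_0-1,0\}+\rho_1|\omega|\big).
$$

If $c+\rho_0\le1$ and $\rho_1=0$, the last term vanishes and (5) follows. For any other fixed class, the gains (9) stay bounded for $\Lambda\le1$, and $k_2\ge8/h$. The last term is then at most $C\Lambda(1+\omega^2)^2$, with $C$ independent of $\Lambda$. So (5) holds for small $\Lambda$. At $\omega=0$, it is trivial. ∎
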